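# Can Deterministic Flows Replace Noise Injection?

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler applies its network many times and adds fresh noise along the way. Salmona et al. (2022) asked which features of this construction account for its expressivity. We determine what the noise contributes, measuring a sampler by the Lipschitz constant of its drift.

In dimension $d\ge2$, some noisy samplers with a universally bounded Lipschitz constant cannot be imitated within total variation $\varepsilon$ by a deterministic flow unless its constant is of order $\log(d/\varepsilon)$. This order is sharp. Any invertible generator for these targets has a bi-Lipschitz constant at least polynomial in $d$, even when $\varepsilon=1/2$.

The cause is topological. Noise yields a superpolynomial saving on powers of every connected closed orientable data manifold. For Morse energy landscapes we obtain a full classification: noisy samplers are cheap exactly when there is one local minimum, and deterministic samplers exactly when there is one critical point.

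## 1 Introduction

Many generative models produce a sample by integrating

$$
\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma_t\,\mathrm dB_t,\qquad t\in[0,1],\qquad X_0\sim\mu_d=\mathrm N(0,\mathrm{Id}_d).
$$

We call this a *$K$-sampler* if $\mathrm{Lip}(b_t)\le K$ and $0\le\sigma_t\le1$ for all $t$. The coefficients are Borel and $b_t(0)$ is integrable. The *output* is the law of $X_1$, and the sampler is *deterministic* if $\sigma=0$. After a change of time and scale, the definition covers annealed Langevin dynamics and reverse diffusions. Its deterministic case covers probability flow ODEs, continuous normalizing flows and flow matching.

For a target $\nu$, let $K_{\rm sto}(\nu,\varepsilon)$ be the infimum of the $K$ such that some $K$-sampler has output within total variation distance $\varepsilon$ of $\nu$. Define $K_{\rm det}(\nu,\varepsilon)$ in the same way with deterministic samplers.

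Salmona et al. (2022) showed that a Lipschitz image of a Gaussian inherits an isoperimetric inequality, so that separated modes force a large Lipschitz constant. A $K$-sampler is a $\sqrt2e^K$-Lipschitz function of its Gaussian inputs, with or without noise. Their bounds therefore cannot tell $K_{\rm sto}$ from $K_{\rm det}$, and they left the role of the injected noise open.

One might expect the noise to be irrelevant, because every diffusion has a probability flow ODE with the same marginals. But the drift of that ODE contains the scores of the intermediate laws, and their Lipschitz constants are not controlled by $K$. We show that this loss cannot be repaired by any other choice of flow.

**Contributions of the paper.**

- We prove an obstruction for invertible generators in every homological degree $k\ge1$. It gives an error per coordinate that does not decay with the dimension (Theorem 1).
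- We deduce that the worst-case price of removing the noise from a sampler with bounded constant is $\Theta(\log(d/\varepsilon))$ for $d\ge2$, and is bounded for $d=1$ (Theorem 2).
- We show that noisy samplers escape the obstruction (Proposition 4). This gives a separation for data near any connected closed orientable manifold (Theorem 5), and the orders of both $K_{\rm sto}$ and $K_{\rm det}$ for Morse landscapes (Theorem 6).

Complete proofs are in the supplementary.

## 2 Related Works

The limits of Lipschitz generators on multimodal data are studied by Tanielian et al. (2020), Salmona et al. (2022), Issenhuth et al. (2023) and Tam et al. (2026). These results constrain how much the generator expands. The targets of our Theorem 2(b) are images of a Gaussian under maps with universally bounded Lipschitz constant, so such arguments find no difficulty with them.

The closest earlier result is due to Cornish et al. (2020). If the latent and target supports are not homeomorphic, then the bi-Lipschitz constants of any convergent sequence of flows diverge. Their theorem gives no rate and does not apply to targets of full support, such as those in Theorems 2(b), 5 and 6. Related topological arguments motivated the extra coordinates of Dupont et al. (2019) and the stochastic layers of Wu et al. (2020). The idea that noise helps with topology is thus not new. What we add is a quantitative separation at constant error, with matching upper bounds. Verine et al. (2023) bound the error of bi-Lipschitz flows through volume and concentration instead.

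In the positive direction, the heat flow map of Kim and Milman (2012) is well conditioned for log-Lipschitz perturbations of the Gaussian (Fathi et al., 2024). Gwóźdź (2026) proves a dimension-free Lipschitz bound for the Brenier map onto such targets. Tzen and Raginsky (2019) use Föllmer's drift, a Doob transform, to study the expressivity of diffusions.

Our lower bound combines the Gaussian rotation of Maurey and Pisier (Pisier, 1986) with averaging over cones, as in Iwaniec and Lutoborski (1993) and Gromov (2010). The logarithmic escape time from saddles goes back to Kifer (1981), and Lyapunov functions for Morse potentials appear in Menz and Schlichting (2014). The effect of saddles on the log-Sobolev constant is related to Chewi and Stromme (2024).

## 3 Noise, invertibility and topology

We write $\mathsf A_1$ for the closed $1$-neighborhood of a set $\mathsf A$, and $v_m$ for the volume of the unit ball of $\mathbb R^m$. A homeomorphism $g$ is *$L$-bi-Lipschitz* if $g$ and $g^{-1}$ are $L$-Lipschitz. The output of a deterministic $K$-sampler is $g_\#\mu_d$ for an $e^K$-bi-Lipschitz $g$.

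A *hole of degree $k\ge1$* in $\mathbb R^m$ consists of a smooth real singular $k$-cycle $\Gamma$ and a smooth $k$-form $\omega$ such that

$$
\int_\Gamma\omega=1,\qquad \mathsf H:=\operatorname{supp}(\mathrm d\omega)\ \text{ is disjoint from }\Gamma_1 .
$$

We set $Q=\max\{1,\operatorname{vol}(\Gamma)\sup|\mathrm d\omega|\}$, with the volume counted with multiplicity. The basic example is a circle in the plane, with $\omega$ the normalized angle form cut off near the center.

**Theorem 1.** *Let $X\sim\nu$ in $\mathbb R^d$, and let $X^1,\dots,X^n$ be disjoint blocks of $m$ coordinates. Fix a hole of degree $k$ in $\mathbb R^m$. Assume that, for every $i$,*

1. *the conditional law of $X^i$ given all other coordinates is at least $\kappa$ times Lebesgue measure on $\Gamma_1$;*
2. *$\mathbb P(X^i\in\mathsf H_1)\le\eta$.*

*Then every $L$-bi-Lipschitz homeomorphism $g$ of $\mathbb R^d$ satisfies*

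$$
\kappa\,v_m\le10\,Q\sqrt{d/n}\;L^{2k+4}\big(\eta+\sqrt w\big),\qquad w=W_2(g_\#\mu_d,\nu)/\sqrt n. \tag{1}
$$

*Sketch of proof.* Place $\Gamma$ in one block, pull it back to the latent space, and contract it to a point by rotating toward an independent Gaussian vector. The image of this contraction must sweep across $\mathsf H$. Each of its points remains nearly Gaussian, so the generator must put mass on $\mathsf H$. ∎

For example, let $\nu$ be the $n$-th power of the uniform law on the planar annulus $\{3\le|x|\le7\}$. Then $\eta=0$, and (1) with Talagrand's inequality gives $d_{\rm KL}(\nu\|g_\#\mu_{2n})\ge c\,nL^{-26}$. A flow therefore loses a fixed amount of likelihood per dimension, however it couples the coordinates.

### 3.1 The price of removing the noise

Call a sampler *nondegenerate* if $\sigma_t=1$ on $[1/2,1]$.

**Theorem 2.** *There are universal constants $c,C,K_0>0$ such that the following holds for all $\varepsilon\in(0,1/2]$.*

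*(a) The output $\nu$ of any nondegenerate $K$-sampler on $\mathbb R^d$ satisfies*

$$K_{\rm det}(\nu,\varepsilon)\le C\big(K+\log(d/\varepsilon)\big).$$

*(b) For all integers $d\ge2$ and $0\le p\le d$, there is a nondegenerate $K_0$-sampler on $\mathbb R^d$ whose output $\nu$ has the following property. If $g$ is an $L$-bi-Lipschitz homeomorphism of $\mathbb R^{d+p}$, and the marginal of $g_\#\mu_{d+p}$ on the first $d$ coordinates is within total variation $\varepsilon$ of $\nu$, then*

$$L\ge c\Big(\frac d{p+\varepsilon}\Big)^{1/52}.$$

*For $p=0$ this gives $K_{\rm det}(\nu,\varepsilon)\ge\frac1{52}\log(d/\varepsilon)-C$.*

*(c) If $d=1$, the output $\nu$ of any $K$-sampler satisfies $K_{\rm det}(\nu,0)\le K+\frac12\log2$.*

*Sketch of proof.* For (b), bend a planar Gaussian around a disc, add noise to close it into a ring, and take a product of copies. Part (a) follows from the displacement interpolation of McCann (1997), and part (c) from the monotone rearrangement. ∎

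Part (b) shows that $o(d)$ auxiliary coordinates cannot replace the noise. Part (c) shows that univariate experiments cannot detect the phenomenon.

The example in (b) injects noise only after all the transport has been done. Adding Gaussian noise to an easy distribution can thus make it hard for every flow. This affects the interpolation used in flow matching.

**Corollary 3.** *For every $d\ge2$ there is a law $\nu_0$ on $\mathbb R^d$ with $K_{\rm det}(\nu_0,0)\le K_0$ and the following property. Let $Y\sim\nu_0$ and $Z\sim\mu_d$ be independent. If a deterministic $K$-sampler is, at every time $t$, within total variation $1/2$ of the law of $(1-t)Z+tY$, then $K\ge\frac1{52}\log d-C$.*

### 3.2 Which targets benefit from noise

The *cost* of a drift, or of its flow map, is $\int\mathrm{Lip}(b_t)\,\mathrm dt$. The next result says that noise can correct a crude approximation at a cost that does not depend on the final accuracy.

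**Proposition 4.** *Let $\rho\propto e^{-U}$ be a probability measure on $\mathbb R^m$, where $U$ is smooth with second and third derivatives bounded by $\Lambda$. Let $P_t$ be the semigroup of $\mathrm dX=-\nabla U\,\mathrm dt+\sqrt2\,\mathrm dB$, and let $g$ be a flow map of cost $S$. Let $R\ge2$, $T\ge1$ and $\varepsilon\le1/4$. Assume that*

$$
g_\#\mu_m=u_0\rho+\pi,\qquad 0\le u_0\le R,\qquad \rho(P_Tu_0<1/R)\le\varepsilon,
$$

*where $\pi$ is a nonnegative measure of mass at most $\varepsilon/R$. Then*

$$K_{\rm sto}(\rho,3\varepsilon)\le C(m,\Lambda)\,(S+T+\log R)\log R .$$

*Sketch of proof.* Run the Langevin dynamics for time $T$ and reweight its paths so that the endpoint has the right law. The reweighted process is again a diffusion. Because the noise smooths the weight, the new drift has a controlled Lipschitz constant. ∎

We first apply this under the manifold hypothesis. Let $\mathsf M\subset\mathbb R^m$ be a smooth, connected, closed, orientable submanifold of dimension $k\ge1$. Let $Y$ have a smooth positive density on $\mathsf M$. Let $\rho_r$ be the law of $rY+G$, where $G\sim\mu_m$ is independent of $Y$.

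**Theorem 5.** *There are $c,C>0$, depending only on the law of $Y$, such that for all $r\ge2$, $n\ge1$ and $\varepsilon\in(0,1/2]$, with $\ell=\log(n/\varepsilon)$,*

$$
K_{\rm sto}(\rho_r^{\otimes n},\varepsilon)\le C\log^2(r+\ell),\qquad
K_{\rm det}(\rho_r^{\otimes n},\varepsilon)\ge c\min\{r^2,\ell\}-C\log r .
$$

Take $\mathsf M$ to be a circle, $r=\sqrt{\log n}$ and $\varepsilon=1/2$. The target is then a noisy torus. It requires a constant of order at least $\log n$ without noise, while $O((\log\log n)^2)$ suffices with noise.

We next consider energy landscapes. Let $V$ be a smooth function on $\mathbb R^m$ with nondegenerate critical points, equal to $|v|^2/2$ outside a compact set. Set

$$\rho_{V,\beta}(\mathrm dx)\propto\exp[-\beta V(x/\sqrt\beta)]\,\mathrm dx .$$

The modes have width of order $1$ and separation of order $\sqrt\beta$. The Lipschitz constant of the score does not depend on $\beta$.

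**Theorem 6.** *There is $A_0=A_0(V)$ such that the following holds for every $A\ge A_0$. As $\beta\to\infty$, uniformly over $n\ge1$ and $\varepsilon\le1/2$ with $A_0\beta\le\log(n/\varepsilon)\le A\beta$, the target $\nu=\rho_{V,\beta}^{\otimes n}$ satisfies:*

| Critical points of $V$ | $K_{\rm sto}(\nu,\varepsilon)$ | $K_{\rm det}(\nu,\varepsilon)$ |
|---|---|---|
| exactly one | $O(1)$ | $O(1)$ |
| several, with only one local minimum | $\Theta(\log\beta)$ | $\Theta(\beta)$ |
| several local minima | $\Theta(\beta)$ | $\Theta(\beta)$ |

*The implied constants depend only on $V$ and $A$.*

*Sketch of proof.* The lower bounds on $K_{\rm sto}$ come from functional inequalities inherited from the Gaussian. In the second row, Morse theory supplies a hole to which Theorem 1 applies. The Langevin dynamics reaches the minimum in time $O(\log\beta)$, so Proposition 4 gives the matching bound on $K_{\rm sto}$. ∎

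## 4 Discussion

On Morse landscapes, the mechanism identified by Salmona et al. determines the order of $K_{\rm sto}$ in every case. When there are several modes, noise changes the required constant by at most a bounded factor. The exponential gain over a single Lipschitz network is then already available through composition. Noise matters for the other critical points, each of which is as costly to a deterministic flow, in order of magnitude, as a second mode.

These results concern expressivity, and we do not claim that score matching finds the drifts we construct. The lower bounds use invertibility, so they do not apply to generators that fold the latent space. We have not optimized the exponent $1/52$, and we do not know whether the square in Theorem 5 is needed.

## S1 Organization of the supplementary

Section S2 collects standard facts about samplers. Section S3 proves the results in the order in which they were stated. The constants $c,C>0$ may change from line to line and never depend on $\beta,r,n,d$ or $\varepsilon$.

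## S2 More details on samplers

Costs add under composition and are unchanged under conjugation by a dilation. A translation has cost $0$, and a dilation by $s$ has cost $|\log s|$. A flow map of cost $S$ is $e^S$-bi-Lipschitz.

We use the disc theorem (Hirsch, 1976, Chapter 8) in the following form. An orientation-preserving smooth embedding of a closed ball of $\mathbb R^m$ into $\mathbb R^m$ is the restriction of the flow map of a smooth, compactly supported, time-dependent field.

We say that $\lambda$ satisfies $T_2(L)$ if $W_2^2(\pi,\lambda)\le2L^2d_{\rm KL}(\pi\|\lambda)$ for all $\pi$. The log-Sobolev inequality $\mathrm{Ent}_\lambda(f^2)\le2L^2\int|\nabla f|^2\mathrm d\lambda$ holds for $L$-Lipschitz images of standard Gaussians. It implies $T_2(L)$ (Otto and Villani, 2000) and the Poincaré inequality $\mathrm{Var}_\lambda f\le L^2\int|\nabla f|^2\mathrm d\lambda$.

**Lemma S1.**

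*(a) The output of a $K$-sampler is a weak limit of $L$-Lipschitz images of standard Gaussians, with $L=\sqrt2e^K$. It and its marginals satisfy the three inequalities above.*

*(b) Consider a diffusion on a finite time interval, started from $\mu_d$, with cost at most $S$ and $\int\sigma_t^2\,\mathrm dt\le\Sigma^2$, where $\Sigma\ge1$. Its final law is the output of a $(2S+4\log(2\Sigma))$-sampler. If $\sigma=0$, it is the output of a deterministic $2S$-sampler.*

*(c) $K_\bullet(\rho^{\otimes n},\varepsilon)\le K_\bullet(\rho,\varepsilon/n)$ for $\bullet\in\{\rm sto,det\}$.*

*Proof.* (a) Replace $B$ by a Cameron–Martin path $h$. By Grönwall's lemma, changing $(X_0,h)$ changes $X_1$ by at most $e^K(|\Delta X_0|+\|\Delta\dot h\|_{L^2})$. Truncating an orthonormal expansion of $B$ gives the approximation. The log-Sobolev inequality passes to weak limits and to marginals.

(b) Contract space by $2\Sigma$, run the rescaled process, and expand again. The cost is now at most $S'=S+2\log(2\Sigma)$ and the total noise variance is at most $1/4$. Reparametrize time by the clock of density $\sigma_t^2+\mathrm{Lip}(b_t)/(2S')+c$, with $c>0$ chosen to make the total time $1$. Without noise, omit the dilations.

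(c) Run $n$ independent copies. ∎

The next lemma uses the heat flow map of Kim and Milman (2012).

**Lemma S2.** *Let $F>0$ with $\mathrm{Lip}(\log F)\le\alpha$. There is a flow from $\mu_m$ to the probability measure proportional to $F\mu_m$ whose cost is at most*

1. *$\alpha^2+\alpha'$, if $\|\nabla^2\log F\|\le\alpha'$;*
2. *$C\log R\,\log(2+\alpha)$, if $\sup F/\inf F\le R$ with $R\ge2$.*

*Proof.* Put $F_s(x)=\mathbb E F(sx+\sqrt{1-s^2}Z)$ for $s\in[0,1]$, with $Z\sim\mu_m$. By the Ornstein–Uhlenbeck equation, $F_s\mu_m$ solves the continuity equation with field

$$b_s=s^{-1}\nabla\log F_s=\mathbb E_*[\nabla\log F].$$

Here $\mathbb E_*$ tilts the law of $Z$ by $F(sx+\sqrt{1-s^2}Z)$, and $\nabla\log F$ is evaluated at that point. Differentiating gives

$$
Db_s=s\big(\mathbb E_*\nabla^2\log F+\mathrm{Cov}_*(\nabla\log F)\big)
=\frac{s\,\mathrm{Cov}_*(\nabla\log F,Z)}{\sqrt{1-s^2}}
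=\frac{s\,(\mathrm{Cov}_*Z-\mathrm{Id})}{1-s^2}.
$$

The first expression proves 1. The other two do not require second derivatives of $F$. Under assumption 2, the tilted law has density at most $R$ with respect to $\mu_m$, so $\|\mathrm{Cov}_*Z\|\le C\log R$. Use the second expression for $1-s\le(2+\alpha)^{-2}$ and the third elsewhere. ∎

**Lemma S3.** *Suppose that $\lambda$ satisfies $T_2(L)$ and $d_{\rm TV}(\lambda,\nu)\le\varepsilon\le1/2$.*

*(a) If $\nu$ satisfies $T_2(L')$, then $W_2(\lambda,\nu)\le2(L+L')\sqrt\varepsilon$.*

*(b) If $\nu=\rho^{\otimes n}$ and $\int|x|^4\mathrm d\rho\le D^4$, then $W_2(\lambda,\nu)/\sqrt n\le3(L+D)(\varepsilon/n)^{1/8}$.*

*Proof.* Let $\pi$ be $\min(\lambda,\nu)$, normalized. Its density with respect to either measure is at most $1/(1-\varepsilon)$, so both relative entropies are at most $2\varepsilon$. This gives $W_2(\pi,\lambda)\le2L\sqrt\varepsilon$, and (a) follows.

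For (b), Marton's inequality (Marton, 1986) gives a coupling $(X,Y)$ of $\nu$ and $\pi$ with

$$\sum_i\mathbb P(X^i\ne Y^i)\le\sqrt{n\,d_{\rm KL}(\pi\|\nu)/2}\le\sqrt{n\varepsilon}.$$

Since $\pi\le2\nu$, we have $\mathbb E|X^i-Y^i|^4\le25D^4$. By Cauchy–Schwarz, $\mathbb E|X-Y|^2\le5D^2n(\varepsilon/n)^{1/4}$. The triangle inequality concludes. ∎

## S3 Proofs of the theoretical results

### S3.1 Proof of Theorem 1

Put $\delta=Lw$. We have $\kappa v_m\le1$ and $L\ge1$, so (1) is trivial if $\delta>1$. The argument below only uses $w$ as an upper bound, so we may assume $0<\delta\le1$. Set $\theta_0=\sqrt\delta$.

Let $G,G'$ be independent standard Gaussian vectors. To each $x\in\mathbb R^d$, with $z=g^{-1}(x)$, attach a path from $z$ to $G$ made of two arcs:

$$
\cos\theta\,z+\sin\theta\,G'\quad(0\le\theta\le\theta_0),\qquad
\cos\theta\,z'+\sin\theta\,G\quad(0\le\theta\le\pi/2),
$$

where $z'$ is the endpoint of the first arc. Apply $g^i$, the $i$-th block of $g$, to this path. Let $\mathcal L_i(x)$ be the length of the part of the resulting curve that lies in $\mathsf H$, counted with multiplicity.

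**Step 1: a lower bound on the length.** For $u\in\Gamma$ and $|y|\le1$, let $x[u+y]$ be $x$ with its $i$-th block replaced by $u+y$. Fix $x,y,G,G'$. As $u$ varies, the curves attached to $x[u+y]$ form a Lipschitz homotopy from $\Gamma+y$ to the point $g^i(G)$. At each time it is $L^2$-Lipschitz in $u$.

Since $\mathrm d\omega=0$ on $\Gamma_1$, we have $\int_{\Gamma+y}\omega=1$. Since $k\ge1$, the integral of $\omega$ over a constant chain vanishes. Stokes' formula for Lipschitz chains gives

$$1\le\sup|\mathrm d\omega|\;L^{2k}\int_\Gamma\mathcal L_i(x[u+y])\,\mathrm{dvol}(u).$$

Now take $x\sim\nu$ and $y$ uniform in the unit ball. By assumption 1, for each fixed $u$ the law of $x[u+y]$ is at most $\nu/(\kappa v_m)$. Hence

$$\kappa v_m\le QL^{2k}\,\mathbb E\mathcal L_i(X). \tag{S1}$$

**Step 2: the first arc.** Let $Z=g^{-1}(X)$. Its law is within $W_2$-distance $\delta\sqrt n$ of $\mu_d$. The expected speed of the first arc is therefore at most $\sqrt d+\delta\sqrt n$. The speeds of the $n$ image curves sum to at most $L\sqrt n$ times the speed of the arc. So the first arc contributes at most

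$$L\sqrt\delta\,\big(\sqrt{d/n}+1\big) \tag{S2}$$

to $n^{-1}\sum_i\mathbb E\mathcal L_i(X)$.

**Step 3: the second arc.** Let $Z'=\cos\theta_0\,Z+\sin\theta_0\,G'$. Couple $Z$ optimally with a standard Gaussian and use the joint convexity of relative entropy. This gives

$$d_{\rm KL}(\mathrm{Law}(Z')\|\mu_d)\le\tfrac12\cot^2(\theta_0)\,\delta^2n\le\delta n/2 .$$

Fix $\theta$, and let $(Z_\theta,\dot Z_\theta)$ be the position and velocity on the second arc. This pair is a rotation of $(Z',G)$, so its relative entropy with respect to $\mu_{2d}$ is at most $\delta n/2$. Apply the chain rule, and then $T_2(1)$ to the conditional law of $\dot Z_\theta$ given $Z_\theta$. We obtain $N\sim\mu_d$, independent of $Z_\theta$, with

$$\mathbb E|\dot Z_\theta-N|^2\le\delta n .$$

The law of $Z_\theta$ is within $\delta\sqrt n$ of $\mu_d$ in $W_2$. Hence the law of $g(Z_\theta)$ is within $2L\delta\sqrt n$ of $\nu$. Using $\mathbf 1_{\mathsf H}(a)\le\mathbf 1_{\mathsf H_1}(b)+|a-b|^2$ along an optimal coupling, we get

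$$\frac1n\sum_i\mathbb P(g^i(Z_\theta)\in\mathsf H)\le\eta+4L^2\delta^2 .$$

The vector $Z_\theta$ has a density, so $g$ is almost surely differentiable there. Write $\dot Z_\theta=N+(\dot Z_\theta-N)$. Conditionally on $Z_\theta$, the mean of $|Dg^i(Z_\theta)N|$ is at most $L\sqrt m$. Also $\sum_i|Dg^i\,v|\le L\sqrt n\,|v|$ for every vector $v$. Therefore

$$
\frac1n\sum_i\mathbb E\Big[\mathbf 1_{\mathsf H}(g^i(Z_\theta))\,|Dg^i(Z_\theta)\dot Z_\theta|\Big]\le L\sqrt m\,(\eta+4L^2\delta^2)+L\sqrt\delta .
$$

Integrate over $\theta\in[0,\pi/2]$ and add (S2). Since $m\le d/n$ and $\delta^2\le\sqrt\delta=\sqrt{Lw}$, we find

$$\frac1n\sum_i\mathbb E\mathcal L_i(X)\le10\sqrt{d/n}\,L^4(\eta+\sqrt w).$$

Together with (S1), this proves (1). ∎

### S3.2 Proof of Theorem 2

**Part (a).** Translations are free, so we assume that $\nu$ is centered. Shift the path of the sampler by $(2t-1)_+y$. Girsanov's theorem shows that the translate of $\nu$ by $y$ has relative entropy at most $(2+K)^2|y|^2/4$ with respect to $\nu$. Set

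$$s=\frac{\varepsilon}{(2+K)\sqrt d},\qquad\nu_s=\nu*\mathrm N(0,s^2\mathrm{Id}).$$

Convexity and Pinsker's inequality give $d_{\rm TV}(\nu_s,\nu)\le\varepsilon/2$. Write $\nu_s=e^{-U}$. As for any Gaussian convolution, $\nabla^2U\preceq s^{-2}\mathrm{Id}$ and $\int|\nabla U|^2\mathrm d\nu_s\le d/s^2$.

Let $(Z,Y)$ be an optimal coupling of $\mu_d$ and $\nu_s$ for the quadratic cost. It is supported in a maximal monotone graph. For two points of this graph,

$$|(1-t)\Delta z+t\Delta y|\ge\min(t,1-t)\,|\Delta y-\Delta z| .$$

By Minty's theorem, $(z,y)\mapsto(1-t)z+ty$ maps the graph bijectively onto $\mathbb R^d$ for $0<t<1$. The interpolation therefore follows a field with Lipschitz constant at most $1/\min(t,1-t)$. For $0<\delta<1$, restrict it to $\delta/(1+\delta)\le t\le1/(1+\delta)$ and conjugate by a dilation. We obtain a flow of cost at most $2\log(1/\delta)$ that sends $Z+\delta Y$ to $Y+\delta Z$.

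By monotonicity, $Y=J(Y+\delta Z)$ for a $1$-Lipschitz map $J$. The area formula then bounds the density of $Y+\delta Z$ by $e^{-U\circ J}$. Hence

$$
d_{\rm KL}(\mathrm{Law}(Y+\delta Z)\|\nu_s)\le\mathbb E[U(Y+\delta Z)-U(Y)]\le\frac{\delta d}s+\frac{\delta^2d}{2s^2}.
$$

In the same way,

$$d_{\rm KL}(\mathrm{Law}(Z+\delta Y)\|\mu_d)\le\delta\sqrt{d\,\mathbb E|Y|^2}+\tfrac12\delta^2\,\mathbb E|Y|^2 .$$

The Poincaré inequality gives $\mathbb E|Y|^2\le(2e^{2K}+1)d$. Put $D=\max\{1/s,\sqrt{2e^{2K}+1}\}$ and $\delta=\varepsilon^2/(16Dd)$. Both entropies are then at most $\varepsilon^2/8$, and both total variation distances are at most $\varepsilon/4$. The flow thus sends $\mu_d$ within $\varepsilon$ of $\nu$, and $K_{\rm det}(\nu,\varepsilon)\le4\log(1/\delta)$.

**Part (b).** Choose a finite subset $\mathsf P$ of the planar circle $\{|v|=6\}$ such that each point of the circle is within $1$ of $\mathsf P$. There is a flow map $\Psi$ of finite cost with

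$$|\Psi(v)|>4\ \text{ whenever }|v|\le3,\qquad\mathsf P\subset\Psi(\{|v|<1\}).$$

To construct it, first translate by $(10,0)$. Then move finitely many points of the translated unit disc onto $\mathsf P$ by a smooth compactly supported isotopy of the connected surface $\{|v|>4\}$.

Let $\beta=\frac1{16}\log(d/(p+\varepsilon))$. Since $L\ge1$, we may assume that $\beta$ exceeds a large universal constant. Let $\rho$ be the law of

$$\sqrt\beta\,\Psi(Z/\sqrt\beta)+G/\sqrt2,\qquad Z,G\sim\mu_2\text{ independent}.$$

Take $\nu=\rho^{\otimes n}$ with $n=\lfloor d/2\rfloor$, with an additional factor $\mathrm N(0,3/2)$ if $d$ is odd. Run the rescaled flow on $[0,1/2]$, and pure noise on $[1/2,1]$. This is a nondegenerate $K_0$-sampler with output $\nu$, for a universal $K_0$.

Let $\Gamma$ be the circle of radius $6\sqrt\beta$. Let $\omega$ be the normalized angle form, cut off inside radius $\sqrt\beta$. Then $|\mathrm d\omega|\le C/\beta$, so $Q=1$.

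If $x\in\Gamma_1$, there is $|u|<1$ with $|x-\sqrt\beta\,\Psi(u)|\le\sqrt\beta+1$. Restricting to the event $|Z-\sqrt\beta u|\le1$ bounds the density of $\rho$ at $x$ from below by

$$c\,e^{-(\sqrt\beta+1)^2/2}\,e^{-(\sqrt\beta+C)^2}\ge e^{-2\beta}=:\kappa .$$

A sample can lie in $\mathsf H_1$ only if $|Z|>3\sqrt\beta$ or $|G|/\sqrt2\ge3\sqrt\beta-1$. We may therefore take $\eta=e^{-4\beta}$.

Let $g$ be as in the statement, and let $y$ be the mean of its last $p$ coordinates. Lemma S3(a) and the Poincaré inequality give

$$W_2^2(g_\#\mu_{d+p},\nu\otimes\delta_y)\le CL^2(\varepsilon+p).$$

Apply Theorem 1 to $\nu\otimes\delta_y$, with $k=1$, $(d+p)/n\le6$ and $w\le CLe^{-8\beta}$. We obtain $e^{-2\beta}\le CL^{13/2}e^{-4\beta}$. Thus $L\ge ce^{4\beta/13}$, which is the claim.

**Part (c).** Let $F$ and $\Phi$ be the distribution functions of $\nu$ and $\mu_1$. For fixed noise, $X_1$ is an increasing function of $X_0$ with slope at least $e^{-K}$. Hence $F$ is continuous with values in $(0,1)$, and for $r\ge0$,

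$$\{X_1(X_0,B)\le x+r\}\subset\{X_1(X_0-e^Kr,B)\le x\}.$$

By the Neyman–Pearson lemma, shifting a standard Gaussian coordinate by $a\ge0$ raises the probability $q$ of an event to at most $\Phi(\Phi^{-1}(q)+a)$. So $\Phi^{-1}\circ F$ has slope at most $e^K$.

By Lemma S1(a) and Gaussian isoperimetry (Salmona et al., 2022, Theorem 1), its slope is at least $e^{-K}/\sqrt2$. The map $T=F^{-1}\circ\Phi$ therefore satisfies $|\log T'|\le K+\frac12\log2$. The maps

$$T_t(z)=tT(0)+\int_0^zT'(u)^t\,\mathrm du$$

join the identity to $T$. Their velocity field has Lipschitz constant at most $\|\log T'\|_\infty$. ∎

**Proof of Corollary 3.** Use the example of part (b) with $p=0$ and $\varepsilon=1/2$. Let $\nu_0$ be its law just before the noise is added. At time $t=2-\sqrt2$, the law of $(1-t)Z+tY$ is the dilate of $\nu$ by $t$. Part (b) applies to the flow map at that time, divided by $t$. ∎

### S3.3 Proof of Proposition 4

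For $t\le1$, the first two derivatives of the Langevin flow with respect to its starting point are bounded by deterministic constants. The Bismut formulas (Elworthy and Li, 1994) state that, for $j=1,2$,

$$\nabla^jP_tf(x)=\mathbb E_x[f(X_t)M_{j,t}].$$

Here $M_{j,t}$ is a sum of products of at most $j$ factors. Each factor is $t^{-1}$ times a stochastic integral over part of $[0,t]$ with bounded integrand. Consequently $\|M_{j,t}\|_{L^q}\le C(q/t)^{j/2}$ for $q\ge2$. For $f\ge0$, Hölder's inequality and the semigroup property give, for all $t>0$,

$$|\nabla^jP_tf|\le C\Big(\frac q{t\wedge1}\Big)^{j/2}(\sup f)^{1/q}(P_tf)^{1-1/q}. \tag{S3}$$

Fix a smooth nondecreasing function $\zeta$ on $[0,\infty)$ with $\zeta(s)\ge\max(s,1/2)$, and with $\zeta(s)=s$ for $s\ge1$. Put

$$u=P_Tu_0,\qquad f=R/\zeta(Ru).$$

Then $1/R\le f\le2R$ and $fu\le1$. Moreover $fu=1$ wherever $u\ge1/R$.

By (S3), the first two derivatives of $u$ are $O(R)$. So $|\nabla f|\le CR^3$ and $\|\nabla^2f\|\le CR^5$. Differentiating the flow gives $\|\nabla^2\log P_tf\|\le CR^8$ for $t\le1$. On the other hand, (S3) with $q=2+\log R$ bounds the same quantity by $C\log R/(t\wedge1)$. Splitting the integral at $t=R^{-8}$ yields

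$$\int_0^T\sup_x\|\nabla^2\log P_tf\|\,\mathrm dt\le C(T+\log R)\log R. \tag{S4}$$

Start the Langevin dynamics from $g_\#\mu_m$, and reweight its path law by $f(X_T)/\mathbb Ef(X_T)$. By Girsanov's theorem, the new process has the same noise, drift $-\nabla U+2\nabla\log P_{T-t}f$, and initial law proportional to $(P_Tf)\,g_\#\mu_m$.

Its final law is proportional to $fu\rho+f\,(\pi P_T)$. The difference between this measure and $\rho$ has total mass at most $\varepsilon+2\varepsilon$ in absolute value. After normalization, it is within total variation $3\varepsilon$ of $\rho$.

It remains to generate the initial law. That law is proportional to $g_\#(F\mu_m)$, with $F=(P_Tf)\circ g$. We have $\sup F/\inf F\le2R^2$ and $\mathrm{Lip}(\log F)\le CR^2e^S$. Lemma S2, followed by $g$, generates it at cost $C(S+\log R)\log R$.

Add (S4) and the cost $\Lambda T$ of $\nabla U$. Lemma S1(b), with $\Sigma^2=2T$, completes the proof. ∎

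### S3.4 Proof of Theorem 5

Let $\mathsf N_s$ be the open $s$-neighborhood of $\mathsf M$. Fix $\delta>0$ such that the nearest-point projection onto $\mathsf M$ is smooth on $\mathsf N_{3\delta}$.

**Lower bound.** By increasing $C$, we may assume that $r$ is large. Pull back the normalized volume form of $\mathsf M$ by the projection. Multiply it by a cutoff equal to $1$ on $\mathsf N_\delta$, and dilate by $r$. With $\Gamma=r\mathsf M$, this is a hole with

$$Q=1,\qquad\kappa\ge cr^{-k},\qquad\eta\le\mathbb P(|G|\ge\delta r-1)\le e^{-cr^2}.$$

Theorem 1 and Lemma S3(b), with $L=e^K$, give

$$cr^{-k}\le CL^{2k+4}\big(e^{-cr^2}+\sqrt{L+r}\;e^{-\ell/16}\big).$$

Taking logarithms proves the bound.

**Upper bound.** We will show that, for all large $\beta$,

$$K_{\rm sto}(\rho_{\sqrt\beta},e^{-\delta^2\beta/10})\le C\log^2\beta. \tag{S5}$$

This suffices. Take $\beta=C(r^2+\ell)$ and $s=r/\sqrt\beta$. Dilating $\rho_{\sqrt\beta}$ by $s$ and adding Gaussian noise of variance $1-s^2$ produces $\rho_r$. Parts (b) and (c) of Lemma S1 then give the theorem.

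*Step 1: a regular potential.* On $\sqrt\beta\,\mathsf N_{2\delta}$, the density of $\rho_{\sqrt\beta}$ has the form

$$\beta^{-k/2}\,a_\beta(x/\sqrt\beta)\,e^{-q(x)},\qquad q(x)=\tfrac12\operatorname{dist}(x,\sqrt\beta\,\mathsf M)^2,$$

where $\log a_\beta$ is bounded in $C^3$, uniformly for large $\beta$. This follows from Laplace's method with parameters, because for $v\in\mathsf N_{3\delta}$ the function $|v-\cdot|^2$ has a unique, nondegenerate minimum on $\mathsf M$.

Choose a smooth $W$ that equals $\operatorname{dist}(\cdot,\mathsf M)^2/2$ on $\mathsf N_\delta$, is at least $\delta^2/2$ elsewhere, and equals $|v|^2/2$ outside a compact set. Choose a cutoff $\chi$ supported in $\mathsf N_{2\delta}$ and equal to $1$ on $\mathsf N_\delta$. Put

$$U(x)=(\beta W-\chi\log a_\beta)(x/\sqrt\beta),\qquad\rho\propto e^{-U}.$$

The second and third derivatives of $U$ are bounded uniformly in $\beta$. The measures $\rho$ and $\rho_{\sqrt\beta}$ are proportional on $\sqrt\beta\,\mathsf N_\delta$. Each gives mass at most $e^{-\delta^2\beta/9}$ to the complement of $\sqrt\beta\,\mathsf N_{\delta/2}$, so their total variation distance is at most this number. The density of $\rho$ is at most $C$ everywhere, and at least $\beta^{-C}$ within distance $1$ of $\sqrt\beta\,\mathsf M$.

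*Step 2: spreading mass over the manifold.* We construct a flow map $g$ of cost $O(\log\beta)$ such that

- (i) $g(\{|z|\le\beta\})$ lies within distance $1$ of $\sqrt\beta\,\mathsf M$;
- (ii) every point of $\sqrt\beta\,\mathsf M$ is within distance $1$ of $g(\{|z|\le1\})$.

Since $\mathsf M$ is connected, it carries a Morse function with exactly one local minimum $y_0$ (Milnor, 1965, §8). Choose a smooth field on $\mathsf M$ along which this function strictly decreases away from its critical points. In Morse charts, where the function is $\mathrm{const}-|a|^2+|b|^2$, we take the field to be $(Na,-b)$. For large $N$, its divergence is at least $1$ near every critical point other than $y_0$. Extend it to a compactly supported field on $\mathbb R^m$, with flow $\varphi_t$.

Fix small neighborhoods of the critical points, the one around $y_0$ being a coordinate ball. A trajectory in $\mathsf M$ spends a bounded total time outside them. Thus $\varphi_t|_{\mathsf M}$ has Jacobian at least $ce^t$ at every point that has not entered the ball around $y_0$ by time $t$. The set of such points has volume at most $Ce^{-t}$. Inside the ball, trajectories converge to $y_0$ at a unit exponential rate.

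By the disc theorem, there is a fixed flow map $\Xi$ that sends $0$ to $y_0$ and a neighborhood of $0$ in $\mathbb R^k\times\{0\}$ onto a neighborhood of $y_0$ in $\mathsf M$. Balls of radius $\beta^{-1/2}$ in $\mathsf M$ have volume at least $c\beta^{-k/2}$. So for $t=C\log\beta$, each of them contains a point that $\varphi_t$ sends into $\Xi(\{|z'|\le\beta^{-2}\}\times\{0\})$. Define

$$g(z',z'')=\sqrt\beta\;\varphi_{-t}\circ\Xi\big(\beta^{-2}z',\beta^{-C'}z''\big),\qquad(z',z'')\in\mathbb R^k\times\mathbb R^{m-k}.$$

Property (ii) holds by the choice of $t$. Since $\varphi_{-t}$ preserves $\mathsf M$ and is $\beta^C$-Lipschitz, property (i) holds if $C'$ is large enough.

Let $u_0\rho$ be the image under $g$ of $\mu_m$ restricted to $\{|z|\le\beta\}$. The remainder $\pi$ has mass at most $e^{-\beta^2/4}$. Since $g$ is $\beta^C$-bi-Lipschitz, (i) gives $u_0\le\beta^C$. By (ii), within distance $2$ of any point of $\sqrt\beta\,\mathsf M$ there is a ball of radius $\beta^{-C}$ on which $u_0\ge\beta^{-C}$.

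*Step 3: running the Langevin dynamics.* Let $\mathcal A=\Delta-\nabla U\cdot\nabla$. On $\sqrt\beta\,\mathsf N_\delta$ we have $|\nabla q|^2=2q$, and hence $\mathcal Aq\le C-2q$. Start from $x\in\sqrt\beta\,\mathsf N_{\delta/2}$, let $\tau$ be the exit time from $\sqrt\beta\,\mathsf N_\delta$, and take $t=\log\beta$. Itô's formula gives, for large $\beta$,

$$
\mathbb P_x(\tau\le t)\le\frac{\delta^2\beta/8+Ct}{\delta^2\beta/2}\le\frac13,\qquad
\mathbb E_x[q(X_t);\tau>t]\le e^{-2t}q(x)+C\le C .
$$

So with probability at least $1/2$, the point $X_t$ is within a fixed distance $R_1$ of $\sqrt\beta\,\mathsf M$.

From such a point, consider the event that the path stays within $R_1+3$ of its start for unit time, and ends in a ball supplied by Step 2. For Brownian motion this event has probability at least $\beta^{-C}$. The drift is uniformly bounded in this region, so Girsanov's theorem and Cauchy–Schwarz give a bound of the same form for the Langevin dynamics.

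Hence $P_Tu_0\ge\beta^{-C}$ on $\sqrt\beta\,\mathsf N_{\delta/2}$, where $T=1+\log\beta$. Proposition 4, with $R=\beta^C$ and $\varepsilon=e^{-\delta^2\beta/9}$, proves (S5). ∎

### S3.5 Proof of Theorem 6

Let $v_0$ be a global minimizer of $V$. Write

$$E=V-V(v_0),\qquad U(x)=\beta E(x/\sqrt\beta),\qquad x_0=\sqrt\beta\,v_0,\qquad\rho=\rho_{V,\beta}.$$

By Laplace's method, $c\le\int e^{-U}\le C$. The second and third derivatives of $U$ are bounded uniformly in $\beta$.

#### Upper bounds

By Lemma S1(c), it suffices to generate $\rho$ with error $e^{-A\beta}$.

**Any $V$.** The function $U-|x|^2/2$ has gradient $O(\sqrt\beta)$ and Hessian $O(1)$. Lemma S2 gives $K_{\rm sto}\le K_{\rm det}\le C\beta$, with no error.

**One critical point.** The Morse lemma at $v_0$, extended along a gradient-like field, gives an orientation-preserving diffeomorphism $\Psi$ with $E(\Psi(v))=|v|^2/2$. Fix a radius $R_2$. By the disc theorem, we may modify $\Psi$ outside $\{|v|\le R_2\}$ so that it is the flow map of a smooth compactly supported field.

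By Lemma S2, the law proportional to $\det D\Psi(x/\sqrt\beta)\,\mu_m(\mathrm dx)$ can be reached at cost $O(1)$. Push it forward by $\sqrt\beta\,\Psi(\cdot/\sqrt\beta)$, again at cost $O(1)$. The resulting density is proportional to $\exp[-\beta|\Psi^{-1}(x/\sqrt\beta)|^2/2]$, and thus to $e^{-U}$ on $\{U\le\beta R_2^2/2\}$. For $R_2$ large in terms of $A$, both laws give mass at most $e^{-A\beta}$ to the complement. So $K_{\rm det}=O(1)$.

**One local minimum.** We first prove a hitting estimate for the Langevin dynamics. There is $R_1$ such that, for each fixed $R_2$ and some $T=O(\log\beta)$,

$$\mathbb P_x(|X_T-x_0|\le R_1)\ge1/4\qquad\text{for all }|x|\le R_2\sqrt\beta. \tag{S6}$$

Let $\mathcal A=\Delta-\nabla U\cdot\nabla$, and let $v_1,\dots,v_J$ be the other critical points. At each of them the Hessian has a negative eigenvalue. In stable and unstable coordinates centered at $v_j$, the local stable manifold of $-\nabla V$ is a smooth graph $v_u=\phi(v_s)$, with $D\phi(0)=0$. Put $\xi=v_u-\phi(v_s)$. By invariance of the graph, the derivative of $\xi$ along $-\nabla V$ is $B(v)\xi$, where $B$ is smooth and $B(v_j)$ is positive definite.

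Set $q_j(x)=\beta|\xi(x/\sqrt\beta)|^2$. For $x/\sqrt\beta$ in a fixed neighborhood of $v_j$, we then have constants $\lambda,C_1>0$ with

$$-\nabla U\cdot\nabla q_j\ge\lambda q_j,\qquad\Delta q_j\ge1,\qquad|\nabla q_j|^2\le C_1q_j .$$

Put $a=2C_1/\lambda$ and $F_j=-\log(a+q_j)$. On the same set,

$$\mathcal AF_j\le-\frac{1+\lambda q_j/2}{a+q_j}\le-c .$$

For the minimum, put $F_0=\log(1+|x-x_0|^2)$. When $x/\sqrt\beta$ is in a fixed neighborhood of $v_0$, we have $\nabla U\cdot(x-x_0)\ge c|x-x_0|^2$. So $\mathcal AF_0\le-c$ there, provided that $|x-x_0|\ge R_0$ for a fixed $R_0$.

On these neighborhoods $|F_j|\le C\log\beta$ and $|\nabla F_j|\le C$. Take cutoffs $\chi_j$ with disjoint supports in them, with $\chi_j=1$ on a smaller neighborhood $\mathsf O_j$ of $v_j$. For a large constant $N$, define

$$F(x)=N\log\beta\;E(x/\sqrt\beta)+\sum_{j=0}^J\chi_j(x/\sqrt\beta)\,F_j(x).$$

The first term contributes $N\log\beta\,(\beta^{-1}\Delta V-|\nabla V|^2)$ to $\mathcal AF$. Suppose that $|x-x_0|\ge R_0$.

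- If $x/\sqrt\beta\in\bigcup_j\mathsf O_j$, then $\mathcal AF\le-c+CN\beta^{-1}\log\beta$.
- Otherwise $|\nabla V|\ge c$, and $\mathcal AF\le-cN\log\beta+C\log\beta$.

Choose $N$ large and then $\beta$ large. Then $\mathcal AF\le-c$ outside $B(x_0,R_0)$. Moreover $F\ge-C\log\beta$ everywhere, and $F\le C\log\beta$ on $\{|x|\le R_2\sqrt\beta\}$. By Dynkin's formula, the mean hitting time of $B(x_0,R_0)$ from that set is $O(\log\beta)$. We choose $T=O(\log\beta)$ so that the ball is hit before time $T-1$ with probability at least $1/2$.

Let $|y-x_0|\le R_0$. Shifting paths by $(1-t)(x-y)$ gives $d_{\rm KL}(\delta_yP_1\|\delta_xP_1)\le C|x-y|^2$. Average over $x\sim\rho$, which has a bounded second moment about $x_0$. Convexity and data processing give $d_{\rm KL}(\delta_yP_t\|\rho)\le C$ for all $t\ge1$. Therefore

$$\mathbb P_y(|X_t-x_0|>R_1)\le\frac{C+\log2}{\log\big(1/\rho(|x-x_0|>R_1)\big)}\le\frac12$$

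for a fixed large $R_1$. The strong Markov property now proves (S6).

Let $\Lambda=\sup\|\nabla^2V\|$, and start from $\mathrm N(x_0,\Lambda^{-1}\mathrm{Id})$, which has cost $O(1)$. Since $0\le U\le\Lambda|x-x_0|^2/2$, its density $u_0$ with respect to $\rho$ is at most $C$ everywhere and at least $c$ on $B(x_0,R_1)$. By (S6), $P_Tu_0\ge c$ on $\{|x|\le R_2\sqrt\beta\}$. For large $R_2$, the complement has $\rho$-mass at most $e^{-A\beta}/3$. Proposition 4, with $R=O(1)$, gives $K_{\rm sto}=O(\log\beta)$.

#### Lower bounds

Let $\lambda$ be the output of a $K$-sampler with $d_{\rm TV}(\lambda,\rho^{\otimes n})\le\varepsilon$. We may assume $K\le\beta$. Lemma S3(b), with $D=C\sqrt\beta$, gives

$$w:=W_2(\lambda,\rho^{\otimes n})/\sqrt n\le Ce^{\beta-A_0\beta/8}. \tag{S7}$$

We choose $A_0$ so large that $\sqrt w$ is negligible compared with each of the finitely many exponentials below. Their exponents depend only on $V$.

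Some block marginal $\lambda'$ of $\lambda$ satisfies $W_2(\lambda',\rho)\le w$. For Borel $\mathsf A$ and Lipschitz $f$, it follows that

$$\lambda'(\mathsf A)\le\rho(\mathsf A_1)+w^2,\qquad\Big|\int f\,\mathrm d\lambda'-\int f\,\mathrm d\rho\Big|\le\mathrm{Lip}(f)\,w. \tag{S8}$$

**Several local minima.** This case follows the mechanism of Salmona et al. (2022). Let $v_1\ne v_0$ be a local minimum and put $e_1=E(v_1)$. Choose $r,h>0$ such that $|v_0-v_1|>2r$ and $E\ge e_1+2h$ on $\{r/2\le|v-v_1|\le2r\}$.

Take a smooth $2$-Lipschitz function $f$ with values in $[0,1]$. We require $f=1$ on $B(\sqrt\beta v_1,r\sqrt\beta)$ and $f=0$ outside the $1$-neighborhood of that ball. By (S8),

$$\mathrm{Var}_{\lambda'}f\ge ce^{-\beta e_1},\qquad\int|\nabla f|^2\,\mathrm d\lambda'\le Ce^{-\beta(e_1+h)}.$$

The Poincaré inequality of Lemma S1(a) gives $K\ge h\beta/2-C$.

**One local minimum and another critical point, with noise.** Let $v_1\ne v_0$ be a critical point, so that $e_1=E(v_1)>0$. We have $U=\beta e_1+O(1)$ on $B(\sqrt\beta v_1,2)$. Let $f$ be a translate of a fixed smooth bump function, supported in $B(\sqrt\beta v_1,1)$.

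By (S8), both $\int f^2\mathrm d\lambda'$ and $\lambda'(\operatorname{supp}f)$ are of order $e^{-\beta e_1}$. Jensen's inequality gives

$$\mathrm{Ent}_{\lambda'}(f^2)\ge\Big(\int f^2\,\mathrm d\lambda'\Big)\log\frac1{\lambda'(\operatorname{supp}f)}\ge c\beta e^{-\beta e_1}.$$

Since $\int|\nabla f|^2\mathrm d\lambda'\le Ce^{-\beta e_1}$, the log-Sobolev inequality forces $K\ge\frac12\log\beta-C$.

**One local minimum and another critical point, without noise.** Let $e_*>0$ be the largest critical value of $E$. Choose $0<e_0<e_1<e_2<e_*$ such that $[e_0,e_*)$ contains no critical value.

The set $\{E\le e_*+1\}$ is diffeomorphic to every higher sublevel set, and hence to a ball. Up to homotopy, it is obtained from $\{E\le e_0\}$ by simultaneously attaching one cell for each critical point of value $e_*$. The relative real homology of this pair is therefore nonzero. By the long exact sequence, $\{E\le e_0\}$ has nonzero reduced real homology in some degree $k$. Each component of this nonempty set contains a local minimum, so the set is connected and $k\ge1$.

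The open set $\mathsf O=\{E<e_*\}$ deformation retracts onto $\{E\le e_0\}$. By de Rham's theorem, there are a smooth $k$-cycle $\Gamma$ in $\{E<e_1\}$ and a closed $k$-form on $\mathsf O$ whose integral over $\Gamma$ is $1$. Multiply the form by a cutoff that is compactly supported in $\mathsf O$ and equals $1$ near $\{E\le e_2\}$. Its differential is then supported in a compact subset of $\{E>e_2\}$.

Dilate the cycle and the form by $\sqrt\beta$. For large $\beta$ we obtain a hole with

$$Q=1,\qquad\kappa\ge ce^{-\beta e_1},\qquad\eta\le e^{-\beta e_2}.$$

Theorem 1 and (S7) give $e^{-\beta e_1}\le Ce^{(2k+4)K}e^{-\beta e_2}$. Hence

$$K_{\rm det}(\rho^{\otimes n},\varepsilon)\ge\min\Big\{\beta,\ \frac{e_2-e_1}{2k+4}\,\beta-C\Big\},$$

which establishes the last entry of the table. ∎
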